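# How Many Bits Can Feedback Add to the Capacity of the Energy Harvesting Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaviv, Özgür and Permuter showed that feedback increases the capacity of a binary erasure channel whose transmitter has a unit battery that is refilled every second channel use. We ask how large the increase can be when the erasure channel has $q$ inputs with arbitrary energy costs and a fixed erasure probability $0<\alpha<1$. With a refill every two uses, the supremum of the gain over all alphabets, costs and battery sizes is exactly $\frac12(1-\alpha)^2\log\frac1{1-\alpha}$ bits, which is below $0.133$. With a refill every three uses the gain is unbounded: its supremum is $\big(\frac23\alpha^2(1-\alpha)^2+o(1)\big)\log\log q$ as $q\to\infty$. This order of growth is the best possible. For every discrete memoryless channel with a zero-cost input, every battery and every exogenous arrival process, the capacities with and without feedback satisfy $C_{\rm fb}-C\le 2\log(1+C_{\rm fb})+4$.

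## I. Introduction

An energy harvesting transmitter always knows its own battery level, and it communicates over a memoryless channel. A remark of Shannon [3], that feedback should be useless whenever the transmitter can compute the channel state from its inputs, therefore suggests that feedback cannot help it. Shaviv, Özgür and Permuter [1], [2] disproved this. Their example is a binary erasure channel with a unit battery that is refilled every two channel uses. At erasure probability $1/2$, feedback raises its capacity from $0.4339$ to $0.4429$ bits. A run-length constrained binary channel was later shown to be another counterexample [4].

These examples leave open how large the gain can be. For power-constrained channels with colored Gaussian noise, feedback adds at most half a bit [5]. For the Gaussian energy harvesting channel with i.i.d. arrivals, it adds at most $3.85$ bits, because the capacity is within that distance of an average-power capacity [6]. One might expect a constant bound for every energy harvesting channel. We show that there is none, and we find the order of growth of the largest gain.

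We first keep the erasure channel and the periodic refills of [1], but allow $q$ input symbols with arbitrary costs. For period two we find the exact supremum of the gain. At erasure probability $1/2$ it is $1/8$ bit, compared with $0.009$ bit in [1]. It is approached by a family of channels whose first member is the channel of [1]. For every fixed period of three or more, the largest gain is of order $\log\log q$, and for period three we find the leading constant. We then allow any discrete memoryless channel and any exogenous arrival process, and prove that the gain is at most logarithmic in the capacity.

Shannon's remark therefore fails for energy harvesting channels by arbitrarily many bits, although the ratio of the two capacities tends to one, uniformly, at high rates. Both conclusions come from the fact that any symbol may be replaced by a cheaper one. We do not determine the leading constant for periods above three or for general channels.

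## II. System Model

The channel $W(y|x)$ is memoryless, with inputs $\{1,\dots,q\}$ and a finite output alphabet. The inputs are numbered in order of energy cost,
$$0=c(1)\le c(2)\le\dots\le c(q).$$
The battery starts full, and the transmitter must obey
$$c(X_t)\le B_t,\qquad B_t=\min\{B_{t-1}-c(X_{t-1})+E_t,\;B_{\max}\}.\tag{1}$$

The arrivals $E_t\ge0$ are exogenous, meaning that they are independent of the message and the channel noise. The transmitter observes them either causally or noncausally, and the receiver may or may not observe them. With feedback, $X_t$ may also depend on $Y^{t-1}$. We write $C$ and $C_{\rm fb}$ for the capacities without and with feedback, under the same assumption on who observes the arrivals. Logarithms are to base 2.

In Sections III–V, $W$ is the $q$-ary erasure channel with erasure probability $\alpha\in(0,1)$, and $\beta=1-\alpha$. The battery is refilled every $T$ channel uses and receives no energy in between. Then (1) requires
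$$\sum_{t=1}^Tc(X_t)\le B_{\max}\tag{2}$$
in each block.

The blocks are independent uses of one channel with in-block memory. As in [1], $TC$ is the maximum of $I(X^T;Y^T)$ over laws $p(x^T)$ satisfying (2). By [7], $TC_{\rm fb}$ is the maximum of $I(X^T\to Y^T)$ over causally conditioned laws $p(x^T\|y^{T-1})$ satisfying (2).

Let $S\subseteq\{1,\dots,T\}$ be the set of unerased slots, and let $X_S=(X_t)_{t\in S}$. Both information quantities equal $H(Y^T)-H(S)$. Hence
$$TC=\max_{p(x^T)}H(X_S|S),\qquad TC_{\rm fb}=\max_{p(x^T\|y^{T-1})}H(X_S|S).\tag{3}$$
Without feedback, $X^T$ is independent of $S$. With feedback, $X_t$ is still independent of the erasure in slot $t$. In both cases, for any function $f$,
$$\mathbb E\sum_{t\in S}f(X_t)=\beta\,\mathbb E\sum_{t=1}^Tf(X_t).\tag{4}$$

For this channel, let $G_T(q)$ be the supremum of $C_{\rm fb}-C$ over all costs and battery sizes.

## III. Recharging Every Two Channel Uses

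**Theorem 1.** *For the erasure channel with period $T=2$,*
$$\sup_qG_2(q)=\lim_{q\to\infty}G_2(q)=\frac{\beta^2}{2}\log\frac1\beta .$$
*The supremum is approached by $c(x)=\log x$ and $B_{\max}=\log q$.*

For $q=2$ these costs give the channel of [1]. The largest value of the supremum is $(\log e)/(4e)\approx0.1327$, at $\beta=e^{-1/2}$.

For $T=2$, the expressions in (3) become
$$\tfrac2\beta C=\max\big[H(X_1)+\beta H(X_2|X_1)+\alpha H(X_2)\big],\tag{5}$$
$$\tfrac2\beta C_{\rm fb}=\max\big[H(X_1)+\beta H(X_2|X_1,1\in S)+\alpha H(X_2|1\notin S)\big].\tag{6}$$
Feedback allows the last two terms to be maximized separately. Put $\gamma=\alpha/\beta$, so that $1+\gamma=1/\beta$.

### A. Upper Bound

We use Knopp's extension of Hardy's inequality to negative exponents [8], and include a proof of the case we need.

**Lemma 1 (Knopp).** *Let $Q$ be a positive nonincreasing pmf on $\{1,\dots,q\}$, and let*
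$$M(n)=\Big(\frac1n\sum_{x\le n}Q(x)^{-\gamma}\Big)^{-1/\gamma}.$$
*Then $M$ is nonincreasing and $\sum_{n=1}^qM(n)\le(1+\gamma)^{1/\gamma}=\beta^{-\beta/\alpha}$.*

*Proof.* For $0<s\le q$, let $f(s)=Q(\lceil s\rceil)$ and $M(s)=\big(\int_0^1f(su)^{-\gamma}du\big)^{-1/\gamma}$. This agrees with $M(n)$ at the integers, and it is nonincreasing because $f$ is. Let $U$ have density $(1+\gamma)u^\gamma$ on $(0,1)$. By Jensen's inequality,
$$(1+\gamma)M(s)^{-\gamma}=\mathbb E\big[(Uf(sU))^{-\gamma}\big]\ge\big(\mathbb E[Uf(sU)]\big)^{-\gamma}.$$
Therefore
$$\sum_{n=1}^qM(n)\le\int_0^qM(s)\,ds\le(1+\gamma)^{1/\gamma}\,\mathbb E\int_0^qUf(sU)\,ds\le(1+\gamma)^{1/\gamma}.\qquad\blacksquare$$

Fix an optimal scheme in (6), and use its law of $X_1$ in (5). The symbols that can be afforded after $X_1$ form a set $\{1,\dots,N\}$, where $N$ is a function of $X_1$.

Write $H(X_2)=\inf_Q\mathbb E[-\log Q(X_2)]$, where $Q$ ranges over positive pmfs. The function $\beta H(X_2|X_1)-\alpha\mathbb E\log Q(X_2)$ is continuous and convex in $Q$. It is continuous and concave in $p(x_2|x_1)$, which ranges over a compact convex set. Sion's minimax theorem and the identity $\max_p[H(p)+\mathbb E_pf]=\log\sum_x2^{f(x)}$ give
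$$\max_{p(x_2|x_1)}\big[\beta H(X_2|X_1)+\alpha H(X_2)\big]=\inf_Q\;\beta\,\mathbb E\log\sum_{x\le N}Q(x)^{-\gamma}.\tag{7}$$

Sorting $Q$ into nonincreasing order increases none of the sums in (7), so we may restrict to such $Q$. By Lemma 1, $\beta^{\beta/\alpha}M$ is then nonincreasing and has total mass at most one. Since $X_2\le N$, the feedback scheme satisfies
$$H(X_2|1\notin S)\le-\mathbb E\log M(N)+\frac\beta\alpha\log\frac1\beta .$$
Also $H(X_2|X_1,1\in S)\le\mathbb E\log N$. The last two terms of (6) therefore sum to at most
$$\beta\,\mathbb E\log N-\alpha\,\mathbb E\log M(N)+\beta\log\frac1\beta=\beta\,\mathbb E\log\sum_{x\le N}Q(x)^{-\gamma}+\beta\log\frac1\beta .$$
Taking the infimum over $Q$ and using (7), we obtain $\frac2\beta(C_{\rm fb}-C)\le\beta\log\frac1\beta$.

### B. A Matching Example

With $c(x)=\log x$ and $B_{\max}=\log q$, the constraint is $X_1X_2\le q$. Let $h_q=\sum_{x\le q}1/x$.

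Consider first the channel without feedback. Comparison with the pmf $1/(xh_q)$ gives $H(X_t)\le\log h_q+\mathbb E\log X_t$. The bracket in (5) equals $\beta H(X_1,X_2)+\alpha H(X_1)+\alpha H(X_2)$, so it is at most
$$2\alpha\log h_q+\beta\log\sum_{x_1x_2\le q}(x_1x_2)^\gamma .$$
Since $\sum_{x\le r}x^\gamma\le\beta r^{1+\gamma}+r^\gamma$ for $r\ge1$, the sum is at most $q^{1+\gamma}(\beta h_q+1)$. Hence
$$\tfrac2\beta C\le\log q+(1+\alpha)\log h_q+\beta\log(\beta+1/h_q).\tag{8}$$

With feedback, draw $Z$ so that $\log Z$ is uniform on $(0,\log q)$, and send $X_1=\lfloor Z\rfloor$. If it is erased, send $X'=\lfloor q/Z\rfloor$. Otherwise send a uniform symbol from $\{1,\dots,\lfloor q/X_1\rfloor\}$.

The variables $X_1$ and $X'$ have the same law, with $\Pr\{X_1=x\}\le1/(x\ln q)$. Each therefore has entropy at least $\log\ln q+\mu$, where
$$\mu=\mathbb E\log X_1\ge\mathbb E\log Z-\mathbb E\log(1+1/X_1)=\tfrac12\log q-O(1/\ln q).$$
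Since $\lfloor q/X_1\rfloor\ge X'$, we also have $H(X_2|X_1,1\in S)\ge\mu$. By (6),
$$\tfrac2\beta C_{\rm fb}\ge(1+\alpha)\log\ln q+2\mu\ge\log q+(1+\alpha)\log\ln q-o(1).$$
Subtracting (8) and using $h_q/\ln q\to1$ completes the proof of Theorem 1.

## IV. Recharging Less Often

One more channel use between refills removes the bound of Theorem 1. Define
$$\kappa_T=\frac{\alpha\beta}{T}\big(1-\alpha^{T-1}-\beta^{T-1}\big).$$
This is positive for $T\ge3$, and $\kappa_3=\frac23\alpha^2\beta^2$.

**Theorem 2.** *For the erasure channel with fixed $0<\alpha<1$ and fixed period $T\ge3$, as $q\to\infty$,*
$$\kappa_T(\log\log q-\log\log\log q)-O(1)\;\le\;G_T(q)\;\le\;\alpha\beta\log(1+\log q)+1.$$
*For $T=3$ we also have $G_3(q)\le\kappa_3\log(1+\log q)+4$. Consequently*
$$G_3(q)=\big(\tfrac23\alpha^2\beta^2+o(1)\big)\log\log q.$$

We prove the lower bound here, and the upper bounds in Appendix A. The costs will be chosen so that a transmitter that uses its full budget must send a word of either a parity-check code or a repetition code.

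Two ingredients come from elsewhere. Forcing numbers to be equal through their sum and their sum of squares is Behrend's device [9]. Weighting the alternatives so that they tie for a nonadaptive strategy is the idea behind an adaptivity-gap example of Bradac, Singla and Zuzic [10].

### A. The Costs

Fix an integer $m\ge2$. Let $L=T-1$ and $B=B_{\max}=2Tm$. Each input symbol carries a *label* $\lambda$, which has an integer weight $v(\lambda)$ and a correction $\psi(\lambda)$:

| Label | Range | $v$ | $\psi$ |
|---|---|---|---|
| $\mathsf a_u$ | $0\le u<m$ | $u$ | $u^2$ |
| $\mathsf p_s$ | $0\le s\le L(m-1)$ | $B-s$ | $-s^2$ |
| $\mathsf r_z$ | $0\le z<m$ | $B-Lz$ | $-Lz^2$ |

There are at most $(T+1)m$ labels. We call $\mathsf p_s$ and $\mathsf r_z$ *closing* labels. Every symbol with label $\lambda$ costs
$$v(\lambda)+\frac{\psi(\lambda)}{2T^3m^2}.$$
These costs are nonnegative, and $\mathsf a_0$ costs zero.

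Put
$$\mu_{\mathsf p}=\mathbb E\min\{|S|,L\}=\beta T-\beta^T,\qquad\mu_{\mathsf r}=\mathbb E\min\{|S|,1\}=1-\alpha^T,$$
$$K=\big\lceil T\log((T+1)m)\big\rceil,\qquad b=\big\lceil(\mu_{\mathsf p}-\mu_{\mathsf r})(\log m)/\beta\big\rceil .$$
Note that $0\le b\le T\log m+1$. There are $2^{\ell(\lambda)}$ symbols with label $\lambda$, where $\ell=Kv+b$ for the labels $\mathsf r_z$, and $\ell=Kv$ for all other labels.

The corrections change the cost of a block by at most $1/2$. A block therefore satisfies (2) if and only if either $\sum v\le B-1$, or $\sum v=B$ and $\sum\psi\le0$.

Two closing labels together weigh more than $B$, and a block without a closing label weighs less than $B$. So a block of weight $B$ consists of one closing label and $L$ labels $\mathsf a_{u_1},\dots,\mathsf a_{u_L}$. This leaves three kinds of feasible blocks.

1. *Parity blocks.* The closing label is $\mathsf p_s$, with $s=\sum u_i$. The condition $\sum u_i^2\le s^2$ always holds.
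2. *Repetition blocks.* The closing label is $\mathsf r_z$, with $\sum u_i=Lz$. Here $\sum\psi=\sum(u_i-z)^2$, so the block is feasible exactly when $u_1=\dots=u_L=z$.
3. *Light blocks.* The weight is at most $B-1$, and there is at most one closing label.

Let $\Lambda_t$ denote the label of $X_t$. By (4),
$$H(X_S|S)\le H(\Lambda_S|S)+\beta\,\mathbb E\sum_{t=1}^T\ell(\Lambda_t).\tag{9}$$
Equality holds if, given $S$ and the labels, the symbols are independent and uniform within their labels.

### B. Capacity Without Feedback

Divide the feasible blocks into $2T+1$ classes. The light blocks form one class. The parity blocks form $T$ classes according to the position of the closing label, and so do the repetition blocks. Conditioning on the class lowers $H(X_S|S)$ by at most $\log(2T+1)$, and it leaves $X^T$ independent of $S$.

In a parity class, for each value of $S$ there are at most $Tm^{\min\{|S|,L\}}$ values of $\Lambda_S$. The right side of (9) is then at most
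$$\mu_{\mathsf p}\log m+\log T+\beta KB.$$
In a repetition class it is at most
$$\mu_{\mathsf r}\log m+\beta(KB+b)\le\mu_{\mathsf p}\log m+1+\beta KB.$$
In the light class, by the choice of $K$, it is at most
$$\beta T\log((T+1)m)+\beta\big(K(B-1)+b\big)\le\beta(KB+b),$$
which does not exceed the preceding bound. Hence
$$TC\le\beta KB+\mu_{\mathsf p}\log m+\log\big(T(2T+1)\big).\tag{10}$$

### C. Capacity With Feedback

Start with label $\mathsf a_{u_1}$, where $u_1$ is uniform. If slot 1 is received, complete a parity block with independent uniform $u_2,\dots,u_L$. If slot 1 is erased, complete the repetition block with $z=u_1$. In both cases put the closing label last, and draw the symbols independently and uniformly within their labels. Then (9) holds with equality, and its last term is $\beta KB+\alpha\beta b$.

For a set $S$ not containing 1, the labels $\Lambda_S$ have entropy $\min\{|S|,1\}\log m$. For a set $S$ containing 1, they have entropy at least $\min\{|S|,L\}\log m$. This is because the $u_i$ are independent, and their sum has conditional entropy at least $\log m$ as long as one of them is unobserved. Moreover,
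$$\mathbb E\big[\min\{|S|,L\}\,\big|\,1\in S\big]=1+\beta L-\beta^L=\mu_{\mathsf p}+\alpha(1-\beta^L),$$
$$\mathbb E\big[\min\{|S|,1\}\,\big|\,1\notin S\big]=1-\alpha^L=\mu_{\mathsf r}-\beta\alpha^L .$$
Weighting these by $\beta$ and $\alpha$, and using $\beta b\ge(\mu_{\mathsf p}-\mu_{\mathsf r})\log m$, we get
$$TC_{\rm fb}\ge\beta KB+\mu_{\mathsf p}\log m+\alpha\beta(1-\alpha^L-\beta^L)\log m.$$
Together with (10), this gives
$$C_{\rm fb}-C\ge\kappa_T\log m-\frac1T\log\big(T(2T+1)\big).\tag{11}$$

The alphabet has at most $(T+1)m\,2^{KB+b}=2^{O(m\log m)}$ symbols. Given a large $q$, we can therefore take $m=\Theta(\log q/\log\log q)$ and fill the rest of the alphabet with symbols costing more than $B_{\max}$. Substituting in (11) proves the lower bound of Theorem 2.

## V. Why Does Feedback Help So Little?

In Section IV, the $b$ extra bits make the two codes equally good, up to a constant, for a transmitter that must choose in advance. The fate of the first symbol breaks the tie. Repeating a label that has arrived reveals nothing new, while repeating an erased label does. Seeing this one erasure is worth a constant multiple of $\log m$ bits.

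If arbitrary block constraints were allowed, we could set $K=0$ and simply forbid the light blocks. The proof of (11) would be unchanged, since $K$ served only to control those blocks. The alphabet would then have $m^{O(1)}$ symbols, and the gain would be a constant fraction of $\log q$.

An energy constraint cannot forbid a light block. It can only make the block unattractive, by offering many more symbols at each higher cost. With $m$ different weights, this takes an alphabet that is exponential in $m$.

The upper bounds show that this price is unavoidable. Assign to each symbol a *level*, roughly the number of bits that could be sent with its energy. A transmitter without feedback can imitate the levels of a feedback scheme and send fresh data at each level. It loses only an amount comparable to the entropy of the levels, and there are at most $1+\log q$ levels.

## VI. Random Energy Arrivals

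The last argument needs neither erasures nor periodic refills. The following theorem, proved in Appendix B, does not even require stationary arrivals.

**Theorem 3.** *Consider the model of Section II with any discrete memoryless channel, any costs with $c(1)=0$, any battery size and any exogenous arrival process, observed causally or noncausally by the transmitter. Then*
$$C_{\rm fb}-C\le2\log(1+C_{\rm fb})+4.\tag{12}$$
*If the receiver also knows the arrivals, in particular if they are deterministic, then*
$$C_{\rm fb}-C\le\log(1+C_{\rm fb})+\tfrac52.\tag{13}$$

Since $C_{\rm fb}\le\log q$, no energy harvesting channel with $q$ inputs has a gain of larger order than the $\log\log q$ of Theorem 2.

The logarithmic dependence on $C_{\rm fb}$ is also necessary. The channels of Section IV have $C_{\rm fb}=O(m\log m)$, so by (11) their gain is at least $(\kappa_T-o(1))\log C_{\rm fb}$, with $C_{\rm fb}\to\infty$. Taking $T=4$ and $\alpha=1/2$ shows that the best coefficient of the logarithm in (13) lies between $3/64$ and $1$.

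The same order of growth occurs in the i.i.d. model of [1].

**Corollary 1.** *Fix $\alpha,p\in(0,1)$. Let the arrivals be i.i.d., equal to $B_{\max}$ with probability $p$ and to zero otherwise, and known noncausally at both ends. For the $q$-ary erasure channel, the supremum of $C_{\rm fb}-C$ over costs and battery sizes is $\Theta(\log\log q)$.*

*Proof.* The upper bound follows from (13). For the lower bound we use the decomposition into epochs from [1]. Take the costs of Section IV with $T=3$. Let $C^{(k)}$ and $C^{(k)}_{\rm fb}$ be the capacities for these costs when the refills have period $k$.

The refills cut time into epochs. The number of epochs of length $k$ per channel use converges almost surely to $\pi_k=p^2(1-p)^{k-1}$, and $\sum_kk\pi_k=1$. Fano's inequality and memorylessness give $C\le\sum_kk\pi_kC^{(k)}$.

With feedback, run a separate period-$k$ code on the epochs of each length $k\le k_0$. Letting $k_0\to\infty$ gives $C_{\rm fb}\ge\sum_kk\pi_kC^{(k)}_{\rm fb}$. Hence $C_{\rm fb}-C\ge3\pi_3\big(C^{(3)}_{\rm fb}-C^{(3)}\big)$, and (11) applies. $\blacksquare$

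## Appendix A: Proof of the Upper Bounds in Theorem 2

### A. Any Period

Define the level of a symbol $x$ as $\lfloor\log x\rfloor$. A random level has entropy at most $g=\log(1+\log q)$. Call a sequence of levels $j^T$ *admissible* if $\sum_tc(2^{j_t})\le B_{\max}$. The levels of any feasible block are admissible, because costs are nondecreasing.

For random admissible levels $J^T$, jointly distributed with $S$, put
$$\Psi=H(J_S|S)+\beta\,\mathbb E\sum_{t=1}^TJ_t .$$
Level $j$ contains at most $2^j$ symbols. By (3) and (4), the levels of an optimal feedback scheme therefore satisfy
$$TC_{\rm fb}\le\Psi.\tag{14}$$

When $J^T$ has law $P$ and is independent of $S$, write $\Phi(P)$ for $\Psi$. Let $\Phi^*$ be the maximum of $\Phi(P)$ over laws on admissible sequences. Given such a $J^T$, a transmitter without feedback can draw each $X_t$ independently and uniformly from the integers in $(2^{J_t-1},2^{J_t}]$. The resulting block is feasible. These sets are disjoint for different levels and have at least $2^{J_t-1}$ elements, so
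$$TC\ge\Phi^*-T.\tag{15}$$

Let $H_{\rm fb}$ be the value of $H(J_S|S)$ in the optimal feedback scheme, and let $P$ be the marginal law of its levels. Then $H_{\rm fb}\le H(J^T)$ and $H_{\rm fb}\le\beta Tg$. When $J^T\sim P$ is instead independent of $S$, the chain rule gives
$$H(J_S|S)\ge\sum_{t=1}^T\beta H(J_t|J^{t-1})=\beta H(J^T)\ge\beta H_{\rm fb}.$$
Thus $\Psi-\Phi(P)\le\alpha H_{\rm fb}\le\alpha\beta Tg$. With (14) and (15), this yields $G_T(q)\le\alpha\beta g+1$.

### B. Period Three

To *raise* coordinate $t$ is to replace $J_t$ by the largest level that keeps the sequence admissible. The new value is a function of the other coordinates. Let $A\ge0$ be the increment, and suppose that it is independent of the erasure in slot $t$.

Raising adds $\beta\,\mathbb EA$ to the second term of $\Psi$. It lowers the first term by at most $\beta H(A)$, since the old $J_S$ is determined by the new one and, when $t\in S$, by $A$. Comparison with the pmf $(1-2^{-1/2})2^{-a/2}$ gives $H(A)\le\frac12\mathbb EA+2$. Therefore
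$$\Psi_{\rm new}\ge\Psi_{\rm old}+\beta\big(H(A)-4\big).\tag{16}$$

Raise coordinate 3 in the optimal feedback scheme. By (14) and (16), the new levels satisfy
$$3C_{\rm fb}\le\Psi+4.\tag{17}$$
They are determined by $(J_1,J_2)$, so they depend on $S$ only through slot 1. Let $P_1$ and $P_0$ be their laws given $1\in S$ and $1\notin S$, respectively.

Define $\Phi_1(P)$ and $\Phi_0(P)$ like $\Phi(P)$, but with the entropy term conditioned on $1\in S$ and on $1\notin S$, respectively. Then
$$\Phi=\beta\Phi_1+\alpha\Phi_0,\qquad\Psi=\beta\Phi_1(P_1)+\alpha\Phi_0(P_0).$$
Writing $\Delta=\Phi_1-\Phi_0$, we obtain
$$\Psi=\beta\Phi(P_1)+\alpha\Phi(P_0)+\alpha\beta\big[\Delta(P_1)-\Delta(P_0)\big].\tag{18}$$
Averaging over the erasures in slots 2 and 3 shows that
$$\Delta(P)=\alpha^2H(J_1)+\alpha\beta\big[H(J_1|J_2)+H(J_1|J_3)\big]+\beta^2H(J_1|J_2,J_3).$$
The law of $J_1$ is the same under $P_0$ and $P_1$. Hence
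$$\Delta(P_1)-\Delta(P_0)\le2\alpha\beta g+\beta^2d,$$
where $d=H(J_1|J_2,J_3)$ under $P_1$.

Now take $J^3\sim P_1$ independent of $S$, and raise coordinate 1. The old $J_1$ is a function of $(J_2,J_3,A)$, so $H(A)\ge d$. By (16), $\Phi(P_1)\le\Phi^*-\beta(d-4)$. Substituting in (18),
$$\Psi\le\Phi^*+2\alpha^2\beta^2g+4\beta^2-\beta^2(1-\alpha\beta)d\le\Phi^*+2\alpha^2\beta^2g+4.$$
With (15) and (17), this gives $3(C_{\rm fb}-C)\le2\alpha^2\beta^2g+11$, as required. $\blacksquare$

## Appendix B: Proof of Theorem 3

The scheme below runs the feedback code on a simulated channel, as in the dry-run arguments for stochastic probing (see [10] and its references). A receiver that does not know the arrivals then pays for the entropy of the levels. This is analogous to the entropy penalty for Gaussian power control in [6, Theorem 4].

Let $\Gamma(x)$ be the capacity of $W$ restricted to the inputs $\{1,\dots,x\}$. It is nondecreasing, and $\Gamma(1)=0$. In this appendix the level of $x$ is $j(x)=\lfloor\Gamma(x)\rfloor$. For each level $j$ that occurs, let $x_j^-$ and $x_j^+$ be its smallest and largest symbols.

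Let $P_j$ be a capacity-achieving input law on $\{1,\dots,x_j^-\}$. Let $Q_j$ be the capacity-achieving output law for the inputs $\{1,\dots,x_j^+\}$. By the optimality conditions for channel capacity [11, Theorem 4.5.1], no input in this set has divergence from $Q_j$ larger than $\Gamma(x_j^+)$. Thus
$$I(P_j,W)\ge j,\qquad D\big(W(\cdot|x)\,\big\|\,Q_{j(x)}\big)\le j(x)+1.\tag{19}$$

We may assume $C_{\rm fb}>0$. Fix $0<R<C_{\rm fb}$ and a sequence of feedback codes of length $n$, with at least $2^{nR}$ messages and vanishing error probability. Put
$$\rho=R-\log(1+R)-\tfrac52 .$$
We will show that $C\ge\rho-\log(e(1+R))$, and that $C\ge\rho$ if the receiver knows the arrivals. Letting $R\uparrow C_{\rm fb}$ then gives (12) and (13). Both claims are trivial if $\rho\le0$, so assume $\rho>0$.

### A. The Levels of a Feedback Code

Let $\eta=\log(1+1/R)$, and define
$$Q=\frac1{1+R}\sum_j2^{-\eta j}Q_j ,$$
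where the sum is over the levels that occur. This measure has total mass at most one. By (19),
$$D\big(W(\cdot|x)\,\big\|\,Q\big)\le(1+\eta)j(x)+1+\log(1+R).\tag{20}$$

Let $F=\sum_{t=1}^n\log\frac{W(Y_t|X_t)}{Q(Y_t)}$ and $\delta=1/50$. Given the message and the arrivals, an output sequence $y^n$ has probability $2^F\prod_tQ(y_t)$. For each arrival sequence the decoding regions are disjoint. Hence
$$\Pr\{\text{correct decoding},\;F\le n(R-\delta)\}\le2^{-n\delta},$$
and so $F>n(R-\delta)$ with probability tending to one.

The difference $F-\sum_tD(W(\cdot|X_t)\|Q)$ is a sum of bounded martingale differences. It is therefore at most $n\delta$ with probability tending to one. By (20), with probability tending to one,
$$\frac1n\sum_{t=1}^nj(X_t)\ge\frac{r}{1+\eta},\qquad\text{where } r=R-2\delta-1-\log(1+R).$$
Since $0<r<R$ and $\eta R\le\log e$, we have $r/(1+\eta)\ge r-\log e\ge\rho$. Thus
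$$\Pr\Big\{\sum_{t=1}^nj(X_t)\ge n\rho\Big\}\to1.\tag{21}$$

### B. A Code Without Feedback

The transmitter simulates the feedback code with a dummy message and dummy channel noise, but with the true arrivals. Let $\tilde X_t$ be the simulated inputs. It sets $J_t=j(\tilde X_t)$ up to and including the first time at which the running sum of these levels reaches $n\rho$, and $J_t=0$ afterwards. This needs no more knowledge of the arrivals than the feedback code uses.

Draw codebook entries $X_t(w,j)\sim P_j$ independently for all times $t$, messages $w$ and levels $j$. To send $w$, transmit $X_t(w,J_t)$. This symbol is at most $x^-_{J_t}\le\tilde X_t$, so it costs no more than $\tilde X_t$. By induction in (1), the true battery always holds at least as much energy as the simulated one. The energy constraint is therefore met.

Let $\mathcal J$ be the set of level sequences with $n\rho\le\sum_tj_t\le n\rho+\log q$. By (21), $J^n\in\mathcal J$ with probability tending to one. There are $\binom{n+k}{n}\le(e(1+k/n))^n$ nonnegative integer sequences of length $n$ with sum at most $k$. Hence
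$$\log|\mathcal J|\le n\log\big(e(1+\rho)\big)+O(1).\tag{22}$$

Let $\imath_j(x;y)=\log\frac{W(y|x)}{(P_jW)(y)}$, taken to be $-\infty$ when $W(y|x)=0$. Fix $\epsilon>0$. The receiver looks for a unique message $w$ such that
$$\sum_{t=1}^n\imath_{j_t}\big(X_t(w,j_t);Y_t\big)\ge n(\rho-\epsilon)\quad\text{for some }j^n\in\mathcal J.\tag{23}$$

Consider the true message and $j^n=J^n$. Given the simulation and the arrivals, the summands are independent and uniformly bounded. By (19), their means are at least $J_t$. Chebyshev's inequality shows that the true message satisfies (23) with probability tending to one.

The codebook entries of a wrong message are independent of $Y^n$. Also $\mathbb E\,2^{\imath_j(X;y)}\le1$ for $X\sim P_j$ and every $y$. By Markov's inequality, a given wrong message and a given $j^n$ pass the test with probability at most $2^{-n(\rho-\epsilon)}$.

By (22) and the union bound, the average error probability vanishes at every rate below $\rho-\epsilon-\log(e(1+\rho))$. Fixing a good codebook and a good realization of the dummy randomness gives a deterministic code. Since $\epsilon$ is arbitrary and $\rho<R$, we conclude that $C\ge\rho-\log(e(1+R))$.

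If the receiver knows the arrivals, it can compute $J^n$, because the dummy randomness is part of the code. It then tests only this sequence. The term (22) disappears, and $C\ge\rho$. $\blacksquare$

## References

[1] D. Shaviv, A. Özgür, and H. Permuter, "Can feedback increase the capacity of the energy harvesting channel?" arXiv:1506.02026, 2015.

[2] D. Shaviv, A. Özgür, and H. H. Permuter, "A communication channel with random battery recharges," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[3] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, no. 3, 1956.

[4] O. Sabag, H. H. Permuter, and N. Kashyap, "Feedback capacity and coding for the BIBO channel with a no-repeated-ones input constraint," arXiv:1701.06174, 2017.

[5] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[6] D. Shaviv, P.-M. Nguyen, and A. Özgür, "Capacity of the energy harvesting channel with a finite battery," arXiv:1506.02024, 2015.

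[7] G. Kramer, "Information networks with in-block memory," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, 2014.

[8] K. Knopp, "Über Reihen mit positiven Gliedern," *J. London Math. Soc.*, vol. 3, pp. 205–211, 1928.

[9] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, pp. 331–332, 1946.

[10] D. Bradac, S. Singla, and G. Zuzic, "(Near) optimal adaptivity gaps for stochastic multi-value probing," arXiv:1902.01461, 2019.

[11] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
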